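# ON THE SHARP REGULARITY AND RATE OF CONVERGENCE OF DERIVATIVES IN A TIME OPTIMAL PROBLEM WITH SOBOLEV COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum time problem, without state constraints, for a differential inclusion in $\mathbb R^N$. The convexified velocity sets are smooth, uniformly convex neighbourhoods of the origin, and depend on the state through a bounded coefficient with gradient in $L^p$. For $N-1<p<\infty$, the curves that occur as optimal trajectories are exactly the chord-arc curves with unit tangent in $W^{s,q}$, where $q=p+N-1$ and $s=(p-N+1)/q$. Each of them is the unique solution of a Fermat problem. The derivative of a solution that stays $\delta$-close to an optimal one and arrives with delay $\eta$ is within $C(\eta+\delta^{1-(N-1)/p})^{1/2}$ of the optimal derivative in $L^2$, and the exponent of $\delta$ is sharp. For $1\le p\le N-1$, every simple $C^1$ arc is optimal in some medium, and the convergence of derivatives can be arbitrarily slow.

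*Mathematics Subject Classification.* 49N60, 49K40, 53C22.
*Key words and phrases.* Minimum time, Fermat's principle, strong convergence, fractional Sobolev spaces.

## 1. Introduction

In 2008, A. Cellina, F. Monti and M. Spadoni [2], building on [1] and on a theorem of Visintin [10], studied minimizing sequences for the minimum time problem for
$$x'(t)\in F(x(t)).$$
They showed that the derivatives converge strongly in $L^1$ when $co\,F$ is upper semicontinuous with strictly convex values and the optimal solution is unique. Their argument gives no rate, and no regularity of the limit. The closest quantitative result we know is due to Lytchak and Yaman [6] (see also the survey [9]): shortest paths of a $C^{0,\alpha}$ Riemannian metric are of class $C^{1,\alpha/(2-\alpha)}$, and this exponent is optimal. Geodesics of Sobolev metrics are studied in [8], under an additional bound on the curvature.

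This Note determines how far the theorem of [2] can be made quantitative for smooth, uniformly convex velocity sets with coefficients in $W^{1,p}$. For $p>N-1$ we find the best rate, and we characterize the optimal trajectories. For instance, consider plane media whose refraction index has finite Dirichlet integral and lies between two positive constants. Their light rays of least time are precisely the chord-arc curves $\gamma$, parametrized by arc length, such that
$$\iint\frac{|\gamma'(a)-\gamma'(b)|^3}{|a-b|^2}\,da\,db<\infty .$$
For $p>N$, the result of [6] combined with Morrey's embedding gives the Hölder exponent $\frac{p-N}{p+N}$ for the tangent. The characterization shows that the best exponent is $\frac{p-N}{p+N-1}$. For $p\le N$ the medium may be discontinuous, and [6] does not apply.

The upper bounds use comparison with chords, as in [6], and supporting functionals, as in [2] and [10]. They also use variants of two classical tools, proved below in the form we need: traces on regular sets [5] and the description of Besov norms by mean oscillations [3]. The converse rests on a calibration, obtained by adding a penalty to McShane's extension formula [7].

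## 2. Main results

Let $N\ge2$ and $1\le p<\infty$. Let $P$ be a compact convex subset of a Euclidean space, and let $\rho(m,v)$, defined on $P\times\mathbb R^N$, be positively homogeneous of degree one in $v$. For $v\neq0$ we assume that $\rho$ is positive and $C^2$, and that $Q=\rho^2$ has positive definite Hessian in $v$. Then $Q$ and its gradient $Q_v$ are Lipschitz on bounded sets and, for some $\Lambda\ge1$,
$$\frac{|v|}\Lambda\le\rho(m,v)\le\Lambda|v|,\qquad Q(m,v')\ge Q(m,v)+\langle Q_v(m,v),v'-v\rangle+\frac{|v'-v|^2}\Lambda. \tag{1}$$

A *$p$-medium* is a Borel map $m:\mathbb R^N\to P$, with $\nabla m\in L^p(\mathbb R^N)$, that equals the limit of its averages over small balls at $\mathcal H^1$-almost every point. For $p>N-1$ the last condition only selects a representative [4, §§4.7–4.8]. We consider the problem of reaching a closed set $S$ from $x^0\notin S$ in minimum time along solutions of
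$$x'(t)\in F(x(t)),\qquad F(x)\text{ compact},\quad co\,F(x)=\{v:\rho(m(x),v)\le1\}. \tag{2}$$
In a *Fermat* medium, $P\subset(0,\infty)$ and $\rho(m,v)=m|v|$; the index is then written $n$.

By strict convexity, $F(x)$ contains the boundary of its convex hull. Hence any Lipschitz curve $\sigma$ can be reparametrized as a solution of (2) with travel time $\int\rho(m(\sigma),\sigma')$. Let $x_*:[0,t_*]\to\mathbb R^N$ be a minimum time solution. It follows, using the Cauchy–Schwarz inequality, that
$$Q(m(x_*),x_*')=1\ \text{ a.e.},\qquad \int_IQ(m(\sigma),\sigma')\,dt\ge|I| \tag{3}$$
whenever $\sigma$ agrees with $x_*$ at the ends of an interval $I\subset[0,t_*]$. Taking $\sigma$ affine shows that $x_*$ is $\Lambda$-bi-Lipschitz.

A curve $\gamma:[0,L]\to\mathbb R^N$ is *$K$-chord-arc* if it is parametrized by arc length and $|a-b|\le K|\gamma(a)-\gamma(b)|$ for all $a,b$. Set
$$q=p+N-1,\qquad s=\frac{p-N+1}{p+N-1},\qquad \nu=1-\frac{N-1}p,\qquad [f]^q=\iint\frac{|f(a)-f(b)|^q}{|a-b|^{1+sq}}\,da\,db .$$
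Thus $sq=\nu p=2p-q$ and $\nu=2s/(1+s)$. For $p>N-1$ we have $0<s<1$ and $q>2$, and $[f]$ is the seminorm of $W^{s,q}$.

**Theorem 1.** *(i) Let $p>N-1$. Every minimum time solution $x_*$ in a $p$-medium $m$ satisfies*
$$[x_*']^q\le C\int|\nabla m|^p,\qquad C=C(N,p,\rho).$$
*Its arc length parametrization is chord-arc and satisfies an estimate of the same form.*

*(ii) Let $p>N-1$, and let $\gamma$ be $K$-chord-arc with $[\gamma']<\infty$. There is a lower semicontinuous Fermat $p$-medium $n$, with*
$$1\le n\le C,\qquad\int|\nabla n|^p\le C[\gamma']^q,\qquad C=C(N,p,K),$$
*in which $\gamma$ is the only minimum time solution from $\gamma(0)$ to $\gamma(L)$.*

*(iii) Let $p\le N-1$. Every injective $C^1$ curve $\gamma:[0,L]\to\mathbb R^N$ of unit speed is the only minimum time solution between its ends in some continuous Fermat $p$-medium.*

For $p>N$, the space $W^{s,q}$ embeds in $C^{0,\beta}$ with $\beta=s-1/q=\frac{p-N}{p+N-1}$. It contains $|t|^{\beta'}$ locally for every $\beta'>\beta$. Applying (ii) to a short plane arc with this tangent angle shows that $\beta$ is the best Hölder exponent. Similarly, an optimal trajectory can have corners when $N-1<p<N$, but not when $p\geq N$.

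**Theorem 2.** *Let $p>N-1$, and let $x_*$ be a minimum time solution in a $p$-medium $m$. Let $x$ be a solution of (2) with $x(0)=x^0$, $x(T)\in S$, and $|x-x_*|\le\delta$ on $[0,t_*]$, where $0<\delta\le1$. Then*
$$\int_0^{t_*}|x'-x_*'|^2\,dt\le C\,(T-t_*+\delta^{\nu}),$$
*where $C$ depends only on $N$, $p$, $\rho$, $t_*$ and $\|\nabla m\|_p$.*

The following example shows that the rate $\delta^{\nu/2}$ cannot be improved, even in $L^1$, and that there is no rate for $p\le N-1$. Here, as in Theorem 1 (ii) and (iii), the map $co\,F$ is upper semicontinuous and the optimal solution is unique, so the theorem of [2] applies.

**Example.** *Let $1\le p<\infty$ and $\nu^+=\max\{\nu,0\}$, and let $\omega>0$ satisfy $\omega(\delta)=o(\delta^{\nu^+/2})$ as $\delta\to0$. There are a continuous Fermat $p$-medium, two points joined by a unique minimum time solution $x_*$, numbers $\delta_j\to0$, and solutions $x_j$ joining the same points in times $t_j$, such that*
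$$\|x_j-x_*\|_\infty\le\delta_j,\qquad t_j-t_*\le\delta_j^2,\qquad \frac{\|x_j'-x_*'\|_{L^1(0,t_*)}}{\omega(\delta_j)}\to\infty .$$

Put $\theta_j=2^{-j}w_j^{\nu^+/2}$, $\ell_j=w_j/\theta_j$ and $\delta_j=10w_j$. Choose $w_j$ decreasing so fast that $w_{j+1}\le w_j/4$, $\ell_j\to0$ and $\omega(\delta_j)\le2^{-j}\theta_j$. Only large $j$ are used.

Write $z=(z_1,y)\in\mathbb R\times\mathbb R^{N-1}$, and fix a unit vector $e\in\mathbb R^{N-1}$. Take $\psi\in C_c^\infty(\frac14,\frac34)$ with $0\le\psi\le1$ and $\psi=1$ on $[\frac13,\frac23]$. Take a smooth $\chi$, supported in the unit ball of $\mathbb R^{N-1}$ and equal to $1$ near $0$. Define
$$f_j=w_j\psi(z_1)\sin\frac{z_1}{\ell_j},\qquad Y_j=y-(5w_j+f_j)e,\qquad g_j=\frac{f_j'}{1+f_j'^2}\,\langle Y_j,e\rangle\,\chi\Big(\frac{Y_j}{w_j}\Big),$$
and set $u=z_1+\sum_jg_j$ and $n=|\nabla u|$.

The $g_j$ have disjoint supports, contained in $\{\frac14<z_1<\frac34,\ 3w_j\le|y|\le7w_j\}$. They satisfy $|\partial_1^i\nabla_y^kg_j|\le C\theta_jw_j\,\ell_j^{-i}w_j^{-k}$ for $i+k\le2$. Hence $u\in C^1$. On the support of $g_j$ we have $n^2=(1+\partial_1g_j)^2+|\nabla_yg_j|^2$, so that $|n-1|\le C\theta_j^2$ and $|\nabla n|\le C\theta_j^2/w_j$. Thus $n$ is continuous, $\frac12\le n\le2$, and
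$$\int|\nabla n|^p\le C\sum_j(\theta_j^2w_j^{-\nu})^p<\infty .$$

Along any solution, $(u\circ x)'\le1$. Going from $(0,0)$ to $(1,0)$ therefore takes time at least $1$, with equality only if $x'=\nabla u/n^2$ a.e. Such a solution cannot cross the layers $2w_j<|y|<3w_j$, where $\nabla u=(1,0)$. So $x_*(t)=(t,0)$ is the only minimum time solution.

On the curve $\{Y_j=0\}$ we have $u=z_1$, and $\nabla u=(1,f_j'e)/(1+f_j'^2)$ is tangent to the curve. Hence this curve, parametrized by $z_1$, is a solution. Let $x_j$ go straight to $(\frac14,5w_je)$, follow this curve to $(\frac34,5w_je)$, and go straight to $(1,0)$. Then $t_j\le1+100w_j^2$ and $|x_j-x_*|\le10w_j$, while
$$\|x_j'-x_*'\|_{L^1}\ge\int_{1/3}^{2/3}|f_j'|\ge\frac{\theta_j}6 .$$
This proves the assertions of the Example.

Four lemmas prepare the proofs of the theorems. In the first three, $x:[0,L]\to\mathbb R^N$ is a $K$-bi-Lipschitz curve, and $d(z)$ is the distance from $z$ to its image. For $\delta\le R$, the part of the curve in a ball of radius $2R$ is covered by $CR/\delta$ balls of radius $\delta$. Hence
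$$|\{d\le\delta\}\cap B(z,R)|\le C\delta^{N-1}R, \tag{4}$$
and this is also true, trivially, for $\delta>R$. For $I=[a,b]\subset[0,L]$, let $v_I$ be the mean of $x'$ on $I$, and set
$$E(I)=\int_I|x'-v_I|^2=\frac1{2|I|}\iint_{I\times I}|x'(t)-x'(t')|^2,\qquad \theta(I)=\sqrt{\frac{E(I)}{|I|}},\qquad w(I)=|I|\,\theta(I).$$
The chord $\sigma_I(t)=x(a)+(t-a)v_I$ satisfies $|\sigma_I-x|\le w(I)\le K|I|$ on $I$. Since $E(I)=\min_v\int_I|x'-v|^2$, the function $E$ increases with $I$. Therefore
$$I\subset I'\ \Longrightarrow\ w(I')\ge(|I'|/|I|)^{1/2}\,w(I). \tag{5}$$

**Lemma 1.** *Let $p>N-1$. There is $\varepsilon=\varepsilon(N,p)>0$ with the following property. If $m$ is a $p$-medium, $G\subset\mathbb R$ is measurable, $w>0$, and $\sigma_0,\sigma_1:G\to\mathbb R^N$ are $K$-bi-Lipschitz with $|\sigma_0-\sigma_1|\le w$, then*
$$\int_G|m(\sigma_0)-m(\sigma_1)|^p\,dt\le Cw^{sq}\int_{\{\operatorname{dist}(z,\sigma_0(G))\le2w\}}|\nabla m|^p\,\kappa^\varepsilon\,dz,\qquad\kappa=\min\Big\{1,\frac dw\Big\}.$$

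*Proof.* Fix $\beta$ with $\max\{0,N-p\}<\beta<1$. Then $\alpha=(N-1-\beta/p)p'$ lies in $(0,N)$, where a prime denotes the conjugate exponent. Choose $r>1$ with $\alpha r<N$, and define $\varepsilon$ by $\varepsilon r'p'/p=1/2$.

For a.e. $t\in G$, the map $m$ is the limit of its averages at both points $\sigma_i(t)$. Let $y$ be either of them, and let $m_B$ be the mean of $m$ on $B=B(\sigma_0(t),2w)$. Poincaré's inequality, applied on $B$ and on the balls $B(y,2^{-j}w)$, gives
$$|m(y)-m_B|\le C\int_B|\nabla m(z)|\,|z-y|^{1-N}dz .$$
By (4), $\int_B\kappa^{-1/2}\le Cw^N$. Hölder's inequality with exponents $r,r'$ then yields $\int_B|z-y|^{-\alpha}\kappa^{-\varepsilon p'/p}\le Cw^{N-\alpha}$. Hölder's inequality with exponents $p,p'$ now gives
$$|m(y)-m_B|^p\le Cw^{p-N+\beta}\int_B|\nabla m|^p\kappa^\varepsilon|z-y|^{-\beta}dz .$$
We integrate in $t$. For fixed $z$, the set $\{t:|\sigma_i(t)-z|\le R\}$ has measure at most $2KR$. So the integral of $|\sigma_i(t)-z|^{-\beta}$ over $\{t:|\sigma_i(t)-z|\le3w\}$ is at most $Cw^{1-\beta}$. Since $p-N+1=sq$, the claim follows. □

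**Lemma 2.** *Let $\varepsilon>0$ and $d=d(z)>0$. Let $\mathcal I_z$ be the set of intervals $I=[a,b]$ such that $\operatorname{dist}(z,x(I))\le2w(I)$. Then*
$$\iint_{\mathcal I_z}\Big(\frac d{w(I)}\Big)^\varepsilon\frac{da\,db}{(b-a)^2}\le C(K,\varepsilon).$$

*Proof.* Choose $\tau$ with $|z-x(\tau)|=d$. For $I\in\mathcal I_z$, put $\ell=|I|$ and $g=\operatorname{dist}(\tau,I)$. Then $d\le2w(I)$ and $g\le4Kw(I)$. Hence both $w(I)$ and $\ell$ are at least $c\max\{g,d\}$. Integrating first in $\ell$, we see that the intervals not containing $\tau$ contribute at most
$$C\int_0^\infty d^\varepsilon\max\{g,d\}^{-1-\varepsilon}\,dg\le C .$$
Write the other intervals as $[\tau-\lambda\ell,\tau+(1-\lambda)\ell]$ with $0\le\lambda\le1$. The measure becomes $d\lambda\,d\ell/\ell$. For fixed $\lambda$ these intervals are nested. Let $\ell_0>0$ be the least $\ell$, if any, for which $w\ge d/2$. By (5), $w\ge(\ell/\ell_0)^{1/2}d/2$ for $\ell\ge\ell_0$. So the integral in $\ell$ is at most $C\int_{\ell_0}^\infty(\ell_0/\ell)^{\varepsilon/2}\,d\ell/\ell\le C$. □

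**Lemma 3.** *For $p>N-1$,*
$$[x']^q\le C\iint_{a<b}\theta([a,b])^q\,(b-a)^{-1-sq}\,da\,db .$$

*Proof.* If $I'$ is a half of $I$, then $|v_{I'}-v_I|\le\sqrt2\,\theta(I)$. Hence, for Lebesgue points $a<b$ of $x'$ and $\ell=b-a$,
$$|x'(a)-x'(b)|\le\sqrt2\sum_{j\ge0}\Big(\theta([a,a+2^{-j}\ell])+\theta([b-2^{-j}\ell,b])\Big).$$
Take norms in $L^q(\ell^{-1-sq}da\,db)$. After a change of variable in $\ell$, each term of index $j$ has norm at most $2^{-js}$ times that of $\theta([a,b])$. Summing in $j$ gives the claim. □

For the last lemma, let $\gamma$ be a $K$-chord-arc curve that is not a segment, and let $d$, $E$ and $\theta$ refer to $\gamma$. Since $E(I)=|I|(1-|v_I|^2)$, we have
$$b-a-|\gamma(b)-\gamma(a)|\le E([a,b])\le b-a. \tag{6}$$
For $t\in[0,L]$ and $r>0$, put $I(t,r)=[t-r,t+r]\cap[0,L]$ and
$$h(t,r)=\sup_{\lambda\ge1}\lambda^{-3}E(I(t,\lambda r)),\qquad\Theta(t,r)=\sqrt{h(t,r)/r},\qquad W(t,r)=r\,\Theta(t,r).$$
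From the definition, for $\lambda\ge1$,
$$0<h(t,r)\le2r,\qquad h(t,r)\le h(t,\lambda r)\le\lambda^3h(t,r),\qquad h(t',r)\le h(t,r+|t-t'|). \tag{7}$$
Setting $h(t,0)=0$, it follows that $h$ is continuous. Moreover, the upper right derivative of $h(t,\cdot)$ is at most $3\Theta^2\le6$. For $d(z)>0$, define
$$\Phi(z)=\sup\big\{\Theta(t,r)^2:\ |z-\gamma(t)|=d(z),\ \ r\ge d(z)/2,\ \ W(t,r)\le d(z)\big\}.$$
The value $r=d(z)/2$ is admissible, so $0<\Phi\le2$.

**Lemma 4.** *There is $A=A(K)$ with the following property. Let $n\ge1$ be a bounded Borel index such that $n=1$ on $\gamma$ and $n\ge1+A\Phi$ on $\{0<d\le L\}$. Then $\gamma$ is the only minimum time solution of Fermat's problem from $\gamma(0)$ to $\gamma(L)$.*

*Proof.* **(a)** Let $M=32K^3$ and
$$u(z)=\min_{0\le t\le L}\Big\{t+|z-\gamma(t)|+M\,h\big(t,|z-\gamma(t)|\big)\Big\}.$$
The function $u$ is Lipschitz, and $u(\gamma(t'))=t'$. Indeed, $t=t'$ gives the value $t'$, and larger $t$ give more. If $t<t'$ and $r=|\gamma(t')-\gamma(t)|$, then $[t,t']\subset I(t,Kr)$, and (6) gives $t'-t-r\le K^3h(t,r)$.

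Fix $z$ with $d=d(z)>0$. Let $t$ realize the minimum, and put $r=|z-\gamma(t)|$. Using the same $t$ at nearby points, we find
$$\limsup_{y\to z}\frac{u(y)-u(z)}{|y-z|}\le1+3M\,\Theta(t,r)^2. \tag{8}$$

**(b)** We claim that $\Theta(t,r)^2\le C_0\Phi(z)$, with $C_0=C_0(K)$. Choose $t_0$ with $|z-\gamma(t_0)|=d$. Then $r\ge d$ and $|t-t_0|\le2Kr$. The function $W(t_0,\cdot)$ increases continuously from $0$ to $\infty$. Hence there is $r_0$ with
$$r_0\,h(t_0,r_0)=d^2,$$
and $d\le2r_0$ by (7). Put $M'=3+4M$.

Suppose first that $r\le M'r_0$. The pair $(t_0,\min\{r,r_0\})$ is admissible in the definition of $\Phi(z)$. By (7),
$$\Theta(t,r)^2\le(3K)^3\,\Theta(t_0,r)^2\le(3K)^3M'^2\,\Phi(z).$$

Suppose now that $r>M'r_0$. We have
$$t+r\le u(z)\le t_0+(1+2M)d\le t_0+(M'-1)r_0,$$
so that $t<t_1:=t_0-r_0$. We compare $t$ with $t_1$. Let
$$V=\gamma(t_0)-\gamma(t),\qquad V_1=\gamma(t_0)-\gamma(t_1),\qquad y=z-\gamma(t_0),$$
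and let $v=V/|V|$ and $v_1=V_1/|V_1|$. Note that $r_0/K\le|V_1|\le r_0$. By (6),
$$\Delta:=t_0-t-|V|=\int_t^{t_0}\big(1-\langle\gamma',v\rangle\big)\le8K^3h(t,r).$$
The integrand is nonnegative, so
$$\tfrac12|V_1|\,|v-v_1|^2=|V_1|-\langle V_1,v\rangle\le\int_{t_1}^{t_0}\big(1-\langle\gamma',v\rangle\big)\le\Delta .$$
Hence $d\,|v-v_1|\le\Delta+d^2/(2|V_1|)$. With $r_1=|z-\gamma(t_1)|$, we also have
$$r\ge|V|+\langle v,y\rangle,\qquad r_1\le|V_1|+\langle v_1,y\rangle+\frac{d^2}{2|V_1|}.$$
Combining these inequalities,
$$(t_1+r_1)-(t+r)\le2\Delta+\frac{d^2}{|V_1|}\le16K^3h(t,r)+Kh(t_0,r_0).$$
Since $r_1\le3r_0$, (7) gives $h(t_1,r_1)\le64\,h(t_0,r_0)$. The minimality of $t$ now yields
$$Mh(t,r)\le16K^3h(t,r)+(K+64M)\,h(t_0,r_0).$$
Thus $h(t,r)\le129\,h(t_0,r_0)$. As $r>r_0$, we obtain $\Theta(t,r)^2\le129\,\Theta(t_0,r_0)^2\le129\,\Phi(z)$. This proves the claim.

**(c)** Take $A=3MC_0+1$. The curve $\gamma$ is a solution with travel time $L$. Let $x$ be a solution with the same ends and travel time $T\le L$. Then $|x'|\le1/n(x)\le1$, so $d(x)\le L$. Put $f=u\circ x$ and $Z=\{\tau:d(x(\tau))=0\}$.

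By (8) and (b), $f'<1$ a.e. outside $Z$. On $Z$ we have $x=\gamma\circ f$. The derivative of the Lipschitz function $f$ vanishes a.e. on the preimage of any null set. Hence, a.e. on $Z$, either $f'=0$, or the chain rule applies and $|f'|=|x'|\le1$.

Since $f(0)=0$ and $f(T)=L$, we conclude that $T=L$ and $f(\tau)=\tau$. The complement of $Z$ is then null and relatively open, hence empty. Therefore $x=\gamma$. □

*Proof of Theorem 1.* **(a)** We begin with (i), and apply Lemmas 1–3 to $x=x_*$. Put $\mu(t)=m(x_*(t))$. Lemma 1, with $\sigma_0=x_*$, $\sigma_1=x_*(\cdot+\ell)$ and $w=\Lambda\ell$, gives
$$\int_0^{t_*-\ell}|\mu(t+\ell)-\mu(t)|^p\,dt\le C\ell^{sq}\int_{\{d\le2\Lambda\ell\}}|\nabla m|^p\,(d/\ell)^\varepsilon\,dz .$$
Multiply by $\ell^{-1-sq}$ and integrate in $\ell$. Since $\mu$ is bounded and $q\ge p$, we obtain
$$[\mu]^q\le C\int|\nabla m|^p. \tag{9}$$

**(b)** Fix an interval $I$ with $\theta=\theta(I)>0$, and write $v=v_I$, $\sigma=\sigma_I$. Let $t'\in I$. Since $\int_I(x_*'-v)=0$, (1) gives
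$$\frac{E(I)}\Lambda\le\int_I\big(Q(\mu,x_*')-Q(\mu,v)\big)-\int_I\big\langle Q_v(\mu,v)-Q_v(\mu(t'),v),\,x_*'-v\big\rangle .$$
By (3), the first integral is at most $\int_I(Q(m(\sigma),v)-Q(\mu,v))\le C\int_I|m(\sigma)-\mu|$. The second is at most $E(I)/(2\Lambda)+C\int_I|\mu-\mu(t')|^2$ in absolute value. Averaging in $t'$,
$$\theta^2\le\frac C{|I|}\int_I|m(\sigma)-\mu|+\frac C{|I|^2}\iint_{I\times I}|\mu(t)-\mu(t')|^2 .$$
One of the two terms on the right is at least $\theta^2/2$. If it is the first, we use Jensen's inequality and Lemma 1, with $\sigma_0=x_*$, $\sigma_1=\sigma$ and $w=w(I)$. This gives
$$\theta^{2p}|I|\le C(\theta|I|)^{sq}D(I),\qquad D(I)=\int_{\{\operatorname{dist}(z,x_*(I))\le2w(I)\}}|\nabla m|^p\Big(\frac d{w(I)}\Big)^\varepsilon dz .$$
If it is the second, we use Jensen's inequality with exponent $q/2$. Since $2p-sq=q$, in both cases
$$\frac{\theta(I)^q}{|I|^{1+sq}}\le C\,\frac{D(I)}{|I|^2}+\frac C{|I|^{3+sq}}\iint_{I\times I}|\mu(t)-\mu(t')|^q .$$
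Integrate over the ends of $I$. By Fubini's theorem and Lemma 2, the first term contributes at most $C\int|\nabla m|^p$. The integral of $|I|^{-3-sq}$ over the intervals containing $t$ and $t'$ is at most $C|t-t'|^{-1-sq}$, so the second term contributes at most $C[\mu]^q$. Lemma 3 and (9) now give the estimate for $[x_*']$.

The passage to arc length is a $\Lambda$-bi-Lipschitz change of variable, and $v\mapsto v/|v|$ is Lipschitz on $\{|v|\ge1/\Lambda\}$. This completes the proof of (i).

**(c)** In (ii) and (iii), if $\gamma$ is a segment we take $n=1$. Otherwise we use Lemma 4.

For (ii), let $r_j=2^{-j}L$ and $t_{jk}=kr_j$, for $j\ge0$ and $0\le k\le2^j$. Let $\Theta_{jk}$ and $W_{jk}$ be the values of $\Theta$ and $W$ at $(t_{jk},r_j)$. Define
$$\varphi_{jk}(z)=\Theta_{jk}^2\,\min\Big\{1,\frac{d(z)}{W_{jk}}\Big\}\,\min\Big\{1,\Big(4-\frac{|z-\gamma(t_{jk})|}{r_j}\Big)^+\Big\},\qquad\varphi=\sup_{j,k}\varphi_{jk}.$$
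Then $\varphi$ is lower semicontinuous, $0\le\varphi\le2$, and $\varphi=0$ on $\gamma$.

We show that $\Phi\le192\,\varphi$ on $\{0<d\le L\}$. Let $(t,r)$ be admissible for $\Phi(z)$. We may assume $r\le L$: the function $h(t,\cdot)$ is constant on $[L,\infty)$, so replacing a larger $r$ by $L$ preserves admissibility and increases $\Theta$. Choose $j,k$ with $r\le r_j<2r$ and $|t-t_{jk}|\le r_j$. Then $|z-\gamma(t_{jk})|\le3r_j$. By (7), $\Theta(t,r)^2\le16\,\Theta_{jk}^2$ and $W_{jk}\le12\,W(t,r)\le12\,d(z)$. Hence $\Theta(t,r)^2\le192\,\varphi_{jk}(z)$.

Lemma 4 therefore applies to $n=1+192A\varphi$. It remains to estimate $\nabla\varphi$ and to check that $\varphi$ is the right representative.

**(d)** By (4), and since $2p\ge q$,
$$\int|\nabla\varphi_{jk}|^p\le C\Big(\frac{\Theta_{jk}^2}{W_{jk}}\Big)^pW_{jk}^{N-1}r_j+C\Big(\frac{\Theta_{jk}^2}{r_j}\Big)^pr_j^N\le C\,\Theta_{jk}^q\,r_j^{1-sq}.$$
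In the definition of $h(t,r_j)$ only $\lambda\le2^j$ matters. Rounding $\lambda$ up to a power of two and using Jensen's inequality, we get
$$\Theta_{jk}^q\le C\sum_{i\le j}\Big(\frac{r_j}{r_i}\Big)^q\frac1{r_i^2}\iint_{I(t_{jk},r_i)^2}|\gamma'(a)-\gamma'(b)|^q\,da\,db .$$
A pair $(a,b)$ belongs to $I(t_{jk},r_i)^2$ for at most $3r_i/r_j$ values of $k$, and only if $|a-b|\le2r_i$. Sum over $k$, and then over $j\ge i$ using $s<1$. This yields
$$\sum_{j,k}\Theta_{jk}^q\,r_j^{1-sq}\le C\sum_ir_i^{-1-sq}\iint_{|a-b|\le2r_i}|\gamma'(a)-\gamma'(b)|^q\,da\,db\le C[\gamma']^q .$$
For a finite maximum of the $\varphi_{jk}$, the $p$-th power of the norm of the gradient is a.e. at most $\sum|\nabla\varphi_{jk}|^p$. Passing to the monotone limit gives $\int|\nabla\varphi|^p\le C[\gamma']^q$.

Away from $\gamma$ the supremum is locally finite, so $\varphi$ is continuous there. Let $t$ be a Lebesgue point of $\gamma'$. Then $E(I(t,r))=o(r)$, and hence $\Theta(t,r)\to0$ as $r\to0$. Fix $\eta\in(0,1)$, and consider the ball $B=B(\gamma(t),R)$.

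The terms $\varphi_{jk}$ with $r_j\le\eta R$ vanish outside $\{d\le4\eta R\}$. By (4), this set has relative measure at most $C\eta^{N-1}$ in $B$. If $r_j>\eta R$ and $\varphi_{jk}$ does not vanish on $B$, then $|t_{jk}-t|\le K(4+1/\eta)r_j$. By (7), $\Theta(t,r)/r$ is nonincreasing in $r$, and on $B$ we have
$$\varphi_{jk}\le\Theta_{jk}\frac R{r_j}\le C_\eta\,\Theta(t,r_j)\frac R{r_j}\le\frac{C_\eta}\eta\,\Theta(t,\eta R).$$
Letting $R\to0$ and then $\eta\to0$, we see that the averages of $\varphi$ on $B$ tend to $0=\varphi(\gamma(t))$. So $n$ is a $p$-medium, and (ii) is proved.

**(e)** In case (iii), $\gamma$ is chord-arc, and $\Theta(t,r)\to0$ as $r\to0$, uniformly in $t$. Also $\min_tW(t,r)>0$ for each $r>0$. Hence $\Phi(z)\to0$ uniformly as $d(z)\to0$. We can therefore choose a continuous, concave, nondecreasing function $\Omega$, with $\Omega(0)=0$ and constant on $[L,\infty)$, such that $\Phi\le\Omega(d)$. Lemma 4 applies to the continuous index $n=1+A\Omega(d)$.

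For $\delta=2^{-j}L$, concavity and (4) give
$$\int_{\{\delta\le d\le2\delta\}}|\nabla n|^p\le CL\,\delta^{N-1-p}\big(\Omega(\delta)-\Omega(\delta/2)\big)^p .$$
For $1\le p\le N-1$ these quantities are summable in $j$. Thus the Lipschitz functions $1+A\Omega(\max\{d,\delta\})$ converge uniformly to $n$, and their gradients converge in $L^p$. Hence $\nabla n\in L^p$. □

*Proof of Theorem 2.* **(a)** Call an interval $[a,b]\subset[0,T]$ *slow* if $|x(b)-x(a)|<(b-a)/(2\Lambda)$. Replacing $x$ by its chord on such an interval saves at least the time $(b-a)/2$. So finitely many non-overlapping slow intervals have total length at most $2(T-t_*)$. By Vitali's covering lemma, the union $U$ of the interiors of the slow intervals satisfies $|U|\le6(T-t_*)$.

Slowness is an open condition, so $x$ is $2\Lambda$-bi-Lipschitz on $G=(0,t_*)\setminus U$. Let $\mu=m(x_*)$. On $G$ we use Lemma 1, with $w=\delta$, and Hölder's inequality. On $U$ we use the boundedness of $m$. We obtain
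$$\int_0^{t_*}|m(x)-\mu|\,dt\le C(T-t_*+\delta^\nu). \tag{10}$$

**(b)** Let $y=x-x_*$, and consider the supporting functional $\xi=Q_v(\mu,x_*')$. It is bounded, and $[\xi]\le C$ by (9) and Theorem 1 (i). Since $Q(m(x),x')\le1=Q(\mu,x_*')$, inequality (1) gives
$$\frac{|y'|^2}\Lambda\le C|m(x)-\mu|-\langle\xi,y'\rangle\qquad\text{a.e.} \tag{11}$$

Divide $[0,t_*]$ into $\lceil\delta^{-1/(1+s)}\rceil$ intervals of equal length $\ell$. Let $\xi_i$ be the mean of $\xi$ on the $i$-th interval, and let $\bar\xi$ be the corresponding step function. By Jensen's inequality,
$$\|\xi-\bar\xi\|_q^q+\sum_i\ell\,|\xi_{i+1}-\xi_i|^q\le C\ell^{sq}[\xi]^q .$$
Hence $\|\xi-\bar\xi\|_2\le C\ell^s$ and $\sum_i|\xi_{i+1}-\xi_i|\le C\ell^{s-1}$. Summing by parts in $\int\langle\bar\xi,y'\rangle$, we find
$$\Big|\int_0^{t_*}\langle\xi,y'\rangle\,dt\Big|\le C\delta(1+\ell^{s-1})+C\ell^s\|y'\|_2\le C\delta^\nu+\frac{\|y'\|_2^2}{2\Lambda},$$
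because $\nu=2s/(1+s)$. Integrating (11) and using (10) completes the proof. □

The exponents come from the shape of the region that guides a ray. A deflection by an angle $\theta$ over a length $\ell$ needs a contrast $\theta^2$ across a tube of width only $\theta\ell$. This costs $\theta^{p+N-1}\ell^{N-p}$ in $\int|\nabla n|^p$. Theorem 1 shows that, for $p>N-1$, the sum of these costs over all positions and scales is both necessary and sufficient, up to constants.
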